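# Sharp Convergence Conditions for a Subspace Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace conjugate gradient algorithm of Yuan and Stoer depends on an estimate $\rho_k$ of the curvature along the gradient. We study how fast this estimate may grow if the algorithm is to converge under every Wolfe line search. For convex functions with uniformly continuous gradient, the lower bound in their convergence theorem is unnecessary, and the constant upper bound can be replaced by any nondecreasing sequence $\Lambda_k$ with $\sum 1/\Lambda_k=\infty$. If the series converges and the sufficient decrease parameter is at most $1/2$, the algorithm can fail on a convex quadratic in two variables. We then consider possibly nonconvex functions with $L$-Lipschitz gradient, under a relative nonsingularity condition on the model and arbitrary bounds $\Lambda_k\ge L$ on $\rho_k/\|g_{k+1}\|^2$. In this setting we prove a complexity bound of optimal order, and show that convergence is guaranteed if and only if the products $\Lambda_1\cdots\Lambda_k$ satisfy the Denjoy–Carleman condition.

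**Key words:** unconstrained optimization, conjugate gradient, subspace, global convergence, complexity.

**Running title:** Sharp conditions for subspace conjugate gradients.

## 1. Introduction

We consider the problem
$$\min_{x\in\Re^n} f(x), \tag{1.1}$$
where $f$ is continuously differentiable. We write $g_k=\nabla f(x_k)$ and use the Euclidean norm. A line search method moves along a descent direction $d_k$ to the point
$$x_{k+1}=x_k+\alpha_kd_k . \tag{1.2}$$
The step-length $\alpha_k>0$ is required to satisfy the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+b_1\alpha_kd_k^Tg_k, \tag{1.3}$$
$$d_k^Tg_{k+1}\ge b_2d_k^Tg_k, \tag{1.4}$$
with $0<b_1<b_2<1$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Yuan and Stoer [16] proposed to take for $d_{k+1}$ the minimizer of a quadratic model on $Span(g_{k+1},d_k)$. If the model Hessian satisfies $B_{k+1}s_k=y_k$, the only number left to choose is $\rho_k=g_{k+1}^TB_{k+1}g_{k+1}$. The two-dimensional model is strictly convex exactly when
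$$\sigma_k=\rho_k-\frac{(g_{k+1}^Ty_k)^2}{s_k^Ty_k}>0 . \tag{1.5}$$
The main theorem of [16] assumes that $f$ is convex with bounded Hessian, and that
$$\hat\delta\min[1,\|g_{k+1}\|]\le\sigma_k\le\hat M \tag{1.6}$$
for two positive constants. It concludes that $\liminf\|g_k\|=0$, unless the algorithm terminates or $f(x_k)\to-\infty$. The two choices tested in [16] are
$$\sigma_k=\max\left[(g_{k+1}^Ty_k)^2/s_k^Ty_k,\ 0.1\|g_{k+1}\|^2\right] \tag{1.7}$$
and
$$\sigma_k=\frac{s_k^Ty_k}{\|s_k\|^2}\left(\|g_{k+1}\|^2-\frac{(g_{k+1}^Ts_k)^2}{\|s_k\|^2}\right). \tag{1.8}$$

Dai and Kou [1] introduced the choice
$$\rho_k=\frac32\,\frac{\|y_k\|^2}{s_k^Ty_k}\,\|g_{k+1}\|^2 \tag{1.9}$$
and studied it on strictly convex quadratics. Convergence results for general functions were later given by Liu and Liu [9], Zhao, Liu and Liu [17], and Liu, Ni, Liu and Sun [10]. These results concern modified algorithms, in which the subspace direction is replaced or truncated when certain tests fail.

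Lapucci et al. [7] noted that complexity results were not known for this class of methods. They obtained an $O(\epsilon^{-2})$ bound for a related method that alters the model whenever the direction is not gradient related. With exact line searches the algorithm of [16] reduces to the Polak–Ribière–Polyak method. For that method, Das Gupta et al. [2] gave an explicit linear rate on smooth uniformly convex functions, and Powell [13] showed that it can fail on nonconvex functions.

Unbounded model Hessians are well studied for trust region methods. Powell [14] allowed linear growth, Toint [15] allowed nondecreasing bounds whose reciprocals have an infinite sum, and Leconte and Orban [8] gave complexity bounds. Those analyses rest on a Cauchy decrease condition and the rule for updating the radius. Neither is available here, where a Wolfe step may be taken along a direction almost orthogonal to the gradient.

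In this paper we analyse the algorithm of [16] in its original form, with no restarts and no tests on the direction. There are two main results.

The first, Theorem 3.2, is for convex functions. It removes the lower bound in (1.6), weakens boundedness of the Hessian to uniform continuity of the gradient, and replaces $\hat M$ by any nondecreasing $\Lambda_k$ with $\sum1/\Lambda_k=\infty$. For bounded $\Lambda_k$, and in particular for (1.7), (1.8) and (1.9), it strengthens $\liminf$ to $\lim$. Theorem 4.1 shows that divergence of the series is necessary when $b_1\le1/2$.

The second, Theorem 3.4, needs no convexity. It assumes an $L$-Lipschitz gradient, a positive lower bound on $\sigma_k/\rho_k$, and $\rho_k\le\Lambda_k\|g_{k+1}\|^2$ with arbitrary $\Lambda_k\ge L$. If $f$ is bounded below, it gives $\min_{k\le N}\|g_k\|^2=O(1/S_N)$, where
$$S_N=\sum_{k=1}^N\ \max_{k\le j\le N}(\Lambda_1\cdots\Lambda_j)^{-1/j}. \tag{1.10}$$
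Theorem 4.2 gives matching examples in $\Re^3$ for every such sequence.

## 2. The Search Direction in $Span(g_{k+1},d_k)$

In this section we derive an exact recurrence for the normalized direction $p_k$, where
$$w_k=-g_k^Ts_k,\qquad p_k=\frac{d_k}{-d_k^Tg_k}=\frac{s_k}{w_k}. \tag{2.1}$$
The idea of following $\|p_k\|$ from one iteration to the next comes from the proof in [16]. We have $g_k^Tp_k=-1$ and $\|g_k\|\|p_k\|=1/\cos\theta_k$, where $\theta_k$ is the angle between $d_k$ and $-g_k$. With $c=1/(1-b_2)$, condition (1.4) reads
$$p_k^Ty_k=s_k^Ty_k/w_k\ge1/c . \tag{2.2}$$

Let $g_{k+1}\ne0$. If $g_{k+1}$ and $s_k$ are collinear, the direction of [16] is
$$d_{k+1}=-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,s_k . \tag{2.3}$$
Otherwise it is the minimizer of the model, namely
$$d_{k+1}=\frac{(g^Ty\,g^Ts-s^Ty\,\|g\|^2)\,g+(g^Ty\,\|g\|^2-\rho_k\,g^Ts)\,s}{\rho_k\,s^Ty-(g^Ty)^2}. \tag{2.4}$$
Here and in the rest of this section, $g,s,y$ stand for $g_{k+1},s_k,y_k$.

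Consider first (2.4). We introduce the three numbers
$$t_k=\frac{g^Ts}{s^Ty},\qquad \eta_k=\frac{g^Ty}{\|g\|^2},\qquad \xi_k=\frac{\sqrt{\rho_k\,s^Ty}}{\|g\|^2}. \tag{2.5}$$
By (2.2) and (1.5),
$$0<1-t_k=\frac{w_k}{s^Ty}\le c,\qquad |t_k|\le c,\qquad \xi_k^2-\eta_k^2=\frac{\sigma_k\,s^Ty}{\|g\|^4}=\frac{\sigma_k}{\rho_k}\xi_k^2 . \tag{2.6}$$
The quantity $D_k=1-2t_k\eta_k+t_k^2\xi_k^2$ satisfies
$$D_k=(1-t_k\eta_k)^2+t_k^2(\xi_k^2-\eta_k^2),\qquad \xi_k^2D_k=(\eta_k-t_k\xi_k^2)^2+(\xi_k^2-\eta_k^2). \tag{2.7}$$
In particular $D_k>0$, so we can define
$$\pi_k=\frac{1-t_k\eta_k}{D_k},\qquad \gamma_k=\frac{(1-t_k)(\eta_k-t_k\xi_k^2)}{D_k}. \tag{2.8}$$
Relations (2.6) and (2.7) give
$$D_k\ge\max\left[(1-t_k\eta_k)^2,\ \frac{\sigma_k}{\rho_k}\right],\qquad \gamma_k^2\le\frac{(1-t_k)^2\xi_k^2}{D_k}=\frac{\rho_kw_k^2}{D_k\,s^Ty\,\|g\|^4}. \tag{2.9}$$

Substituting (2.5) into (2.4), we find
$$d_{k+1}=\frac{\|g\|^4}{\sigma_k}\left[-(1-t_k\eta_k)\frac{g}{\|g\|^2}+(\eta_k-t_k\xi_k^2)\frac{s}{s^Ty}\right]. \tag{2.10}$$
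Hence $-g^Td_{k+1}=\|g\|^4D_k/\sigma_k>0$, and $d_{k+1}$ is a descent direction. Since $s/s^Ty=(1-t_k)p_k$, division by $-g^Td_{k+1}$ yields
$$p_{k+1}=-\pi_k\frac{g_{k+1}}{\|g_{k+1}\|^2}+\gamma_kp_k=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\gamma_kP_kp_k , \tag{2.11}$$
where $P_k$ is the orthogonal projection onto $g_{k+1}^\perp$. The second form follows from the first because $g_{k+1}^Tp_{k+1}=-1$. Consequently
$$\|p_{k+1}\|^2\le\|g_{k+1}\|^{-2}+\gamma_k^2\|p_k\|^2 . \tag{2.12}$$
By (2.6), formula (2.10) can also be written as
$$d_{k+1}=-\frac{g^Tu_k}{\sigma_k}\,u_k-t_ks,\qquad u_k=g-\frac{g^Ty}{s^Ty}\,s . \tag{2.13}$$

In the collinear case, (2.3) is a positive multiple of $-g_{k+1}$. Thus (2.11) and (2.12) remain true if we set $\pi_k=1$ and $\gamma_k=0$. Formula (2.13) also remains true, with any $\sigma_k>0$, because $u_k=0$.

## 3. Algorithm and Convergence Analysis

We state the algorithm of [16] with zero stopping tolerance.

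**Algorithm 3.1**

*Step 1. Take $x_1$ with $g_1\neq0$ and any $d_1$ with $d_1^Tg_1<0$. Set $k=1$.*

*Step 2. Find any $\alpha_k>0$ satisfying (1.3)–(1.4), and form $x_{k+1}$. Stop if $g_{k+1}=0$.*

*Step 3. If $g_{k+1}$ and $s_k$ are collinear, take $d_{k+1}$ from (2.3). Otherwise select $\rho_k$ satisfying (1.5) and take $d_{k+1}$ from (2.4).*

*Step 4. Increase $k$ by one and return to Step 2.*

We assume that Step 2 always finds a step-length. One exists whenever $f$ is bounded below along the ray. Conditions on $\rho_k$ are imposed only at the iterations that use (2.4). Let $\mathcal L=\{x:f(x)\le f(x_1)\}$ and
$$\omega(r)=\sup\{\|\nabla f(x+v)-\nabla f(x)\|:\ x\in\mathcal L,\ \|v\|\le r\}.$$

**Theorem 3.2** *Let $f$ be convex, and let $\omega(r)\to0$ as $r\to0$. Suppose that*
$$\rho_k\le M\frac{\|y_k\|^2}{s_k^Ty_k}\|g_{k+1}\|^2+\Lambda_k(1+\|g_{k+1}\|^2), \tag{3.1}$$
*where $M\ge1$ is a constant and $\{\Lambda_k\}$ is a positive nondecreasing sequence with*
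$$\sum_{k=1}^\infty 1/\Lambda_k=\infty . \tag{3.2}$$
*Then Algorithm 3.1 stops at a stationary point, or $f(x_k)\to-\infty$, or*
$$\liminf_{k\to\infty}\|g_k\|=0 . \tag{3.3}$$
*If $\{\Lambda_k\}$ is bounded, (3.3) can be replaced by*
$$\lim_{k\to\infty}\|g_k\|=0 . \tag{3.4}$$
*If $\mathcal L$ is bounded, the assumption on $\omega$ holds automatically, and every infinite run satisfying (3.1)–(3.2) has the properties (3.4) and $f(x_k)\to\min f$.*

**Proof** Suppose that the run is infinite and that $f(x_k)$ is bounded below. By (1.3),
$$\sum_{k=1}^\infty w_k<\infty . \tag{3.5}$$
For $j<k$, $r>0$ and any unit vector $v$, convexity and the definition of $\omega$ give
$$f(x_j)+g_j^T(x_k-rv-x_j)\le f(x_k-rv)\le f(x_k)-rg_k^Tv+r\omega(r).$$
We use $f(x_k)\le f(x_j)$ and $x_k-x_j=\sum_{i=j}^{k-1}w_ip_i$, and maximize over $v$. This gives
$$\|g_k-g_j\|\le\omega(r)+\frac1r\sum_{i=j}^{k-1}w_i\,|g_j^Tp_i| . \tag{3.6}$$
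In particular $\|y_j\|\le\omega(r)+w_j/r$ for every $r>0$. It follows from (3.5) and (2.2) that
$$\|y_k\|\to0,\qquad \|p_k\|\ge\frac1{c\|y_k\|}\to\infty . \tag{3.7}$$

Fix $\delta>0$. We claim that there is a constant $C$ such that
$$0<\pi_k\le2,\qquad \gamma_k^2\le C(\|y_k\|^2+\Lambda_kw_k) \tag{3.8}$$
for all large $k$ with $\|g_{k+1}\|\ge\delta$. This is trivial in the collinear case. In the other case $|t_k\eta_k|\le c\|y_k\|/\delta\le1/2$ for large $k$. Then (2.9) gives $D_k\ge1/4$ and $0<\pi_k\le1/(1-t_k\eta_k)\le2$. Moreover (2.9), (3.1) and (2.2) give
$$\gamma_k^2\le4c^2M\delta^{-2}\|y_k\|^2+4c(\delta^{-4}+\delta^{-2})\Lambda_kw_k ,$$
which proves the claim.

Assume now that (3.3) fails, so that $\|g_k\|\ge\delta$ for all $k$ and some $\delta>0$. By (2.12), (3.7) and (3.8), there is a $K$ such that
$$\|p_{k+1}\|^2\le(\tfrac12+C\Lambda_kw_k)\|p_k\|^2\le\exp(C\Lambda_kw_k-\tfrac12)\|p_k\|^2,\qquad k\ge K .$$
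Since $\|p_k\|\to\infty$, we can increase $K$ so that $\|p_k\|\ge\|p_K\|$ for all $k\ge K$. Then all the sums $A_N=\sum_{k=K}^N(C\Lambda_kw_k-\frac12)$ are nonnegative. Summation by parts gives
$$\sum_{k=K}^N\left(Cw_k-\frac1{2\Lambda_k}\right)=\frac{A_N}{\Lambda_N}+\sum_{k=K}^{N-1}A_k\left(\frac1{\Lambda_k}-\frac1{\Lambda_{k+1}}\right)\ge0 .$$
This is incompatible with (3.2) and (3.5). Hence (3.3) holds.

Next let $\{\Lambda_k\}$ be bounded, and assume that $\|g_j\|\ge2\delta>0$ for infinitely many $j$. Choose $r$ with $\omega(r)\le\delta/2$. Then choose one of these indices $j$ so large that the claim (3.8) applies from $j$ on, and that
$$C(\|y_k\|^2+\Lambda_kw_k)\le\tfrac14\quad(k\ge j),\qquad \frac8r\sum_{k\ge j}w_k\le\frac\delta2 .$$
We show by induction that
$$\|g_k-g_j\|\le\delta,\qquad |g_j^Tp_k|\le8\qquad(k\ge j). \tag{3.9}$$
This is clear for $k=j$. If it holds for $j,\dots,k$, then (3.6) gives $\|g_{k+1}-g_j\|\le\delta$. Thus $\|g_{k+1}\|\ge\|g_j\|/2\ge\delta$, so $0<\pi_k\le2$ and $|\gamma_k|\le1/2$. By (2.11),
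$$|g_j^Tp_{k+1}|\le2\|g_j\|/\|g_{k+1}\|+\tfrac12|g_j^Tp_k|\le8 .$$
This proves (3.9). But then $\|g_k\|\ge\delta$ for all $k\ge j$, contrary to (3.3). Therefore (3.4) holds.

Finally let $\mathcal L$ be bounded. The gradient is uniformly continuous on compact sets, so $\omega(r)\to0$. By convexity, $f(x_k)-\min f\le\|g_k\|\,{\rm diam}\,\mathcal L$. Since $f(x_k)$ decreases, (3.3) implies $f(x_k)\to\min f$. Every limit point is then a minimizer, and (3.4) follows. QED

The upper bound in (1.6) implies (3.1) with $M=1$ and $\Lambda_k=\hat M$, so Theorem 3.2 contains the main theorem of [16]. By the Cauchy–Schwarz inequality, each of (1.7), (1.8) and (1.9) satisfies (1.5), and satisfies (3.1) with $M=2$ and $\Lambda_k=0.1$. No Lipschitz condition is needed for this.

For uniformly convex functions, the bounds need not be monotone.

**Corollary 3.3** *Let $f$ be uniformly convex with Lipschitz continuous gradient. If (3.1) and (3.2) hold with arbitrary numbers $\Lambda_k\ge1$, then Algorithm 3.1 stops at the minimizer or converges to it.*

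**Proof** As in the last paragraph of the preceding proof, it is enough to establish (3.3). Assume that $\|g_k\|\ge\delta>0$ for all $k$. Relations (3.5) and (3.8) were obtained without monotonicity.

Let $\mu$ and $L$ be the convexity and Lipschitz constants. From
$$f(x_k)\ge f(x_{k+1})\ge f(x_k)-w_k+\tfrac\mu2\|s_k\|^2$$
we get $w_k\|p_k\|^2\le2/\mu$ and $\|y_k\|^2\le2L^2w_k/\mu$. Hence (2.12) and (3.8) give $\|p_{k+1}\|^2=O(\Lambda_k)$. On the other hand, (2.2) and the Lipschitz condition imply, for every $k$,
$$cL\,w_k\|p_k\|^2\ge1 . \tag{3.10}$$
Thus $1/\Lambda_k=O(w_{k+1})$, which contradicts (3.2) and (3.5). QED

We turn to general nonlinear functions and to quantitative bounds. The numbers (1.10) increase with $N$, and by monotone convergence their limit is
$$S_\infty=\sum_{k=1}^\infty\ \sup_{j\ge k}(\Lambda_1\cdots\Lambda_j)^{-1/j}.$$
The relation $S_\infty=\infty$ is the Denjoy–Carleman condition for the sequence $\Lambda_1\cdots\Lambda_j$, known from the theory of quasi-analytic classes [6, Section 1.3]. From that theory we need only Carleman's inequality [5]: for positive numbers $h_k$,
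$$\sum_{k=1}^N(h_1\cdots h_k)^{1/k}\le e\sum_{k=1}^Nh_k . \tag{3.11}$$

**Theorem 3.4** *Let $\nabla f$ be Lipschitz continuous with constant $L$. Let $0<\tau<1$, let $\Lambda_k\ge L$ be arbitrary, and suppose that*
$$\sigma_k\ge\tau\rho_k,\qquad \rho_k\le\Lambda_k\|g_{k+1}\|^2 . \tag{3.12}$$
*Put $\kappa=b_1(1-b_2)\tau\cos^2\theta_1/(2e)$. If Algorithm 3.1 does not stop in the first $N$ iterations, then*
$$\sum_{k=1}^N\frac{f(x_k)-f(x_{k+1})}{\|g_k\|^2}\ge\kappa S_N , \tag{3.13}$$
*and hence*
$$\min_{k\le N}\|g_k\|^2\le\frac{f(x_1)-f(x_{N+1})}{\kappa S_N}. \tag{3.14}$$
*In particular, if $S_\infty=\infty$, the algorithm stops at a stationary point, or $f(x_k)\to-\infty$, or (3.3) holds.*

**Proof** Put $z_k=\|g_k\|^2\|p_k\|^2\ge1$ and $h_k=w_k/\|g_k\|^2$. By (2.9), (2.2) and (3.12),
$$\|g_{k+1}\|^2\gamma_k^2\le(c/\tau)\Lambda_kw_k .$$
Inequality (3.10) does not depend on convexity, and it gives $1\le c\Lambda_kh_kz_k$. Therefore (2.12) implies
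$$z_{k+1}\le1+(c/\tau)\Lambda_kh_kz_k\le(2c/\tau)\Lambda_kh_kz_k .$$
We multiply these inequalities for $k=1,\dots,j$ and use $z_{j+1}\ge1$ and $z_1\ge1$. The result is
$$(h_1\cdots h_j)^{1/j}\ge\frac{\tau}{2cz_1}(\Lambda_1\cdots\Lambda_j)^{-1/j},\qquad j\le N . \tag{3.15}$$
Let $h_1^*\ge\dots\ge h_N^*$ be the numbers $h_1,\dots,h_N$ in decreasing order. For $k\le j\le N$,
$$(h_1^*\cdots h_k^*)^{1/k}\ge(h_1^*\cdots h_j^*)^{1/j}\ge(h_1\cdots h_j)^{1/j}.$$
Insert (3.15), maximize over $j$, and sum over $k$. Applying (3.11) to the $h_k^*$, we obtain
$$e\sum_{k=1}^Nh_k\ge\frac{\tau}{2cz_1}S_N .$$
Since $f(x_k)-f(x_{k+1})\ge b_1w_k$ and $z_1=1/\cos^2\theta_1$, this proves (3.13). The other assertions follow from it. QED

Passing from a product estimate to a sum is a device of Powell's analysis of the BFGS method [12]. Ding, Jin, Yang and Zhou [3] used it to obtain, for that method, rates of the following kind.

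**Corollary 3.5** *Under the assumptions of Theorem 3.4, let $f$ attain its minimum $f^*$ at $x^*$, and suppose that the algorithm does not stop in the first $N$ iterations. If $f$ is convex and $\|x-x^*\|\le R$ on $\mathcal L$, then*
$$f(x_{N+1})-f^*\le R^2/(\kappa S_N). \tag{3.16}$$
*If instead $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ on $\mathcal L$ for some $\mu>0$, then*
$$f(x_{N+1})-f^*\le\exp(-2\mu\kappa S_N)\,(f(x_1)-f^*). \tag{3.17}$$

**Proof** Let $E_k=f(x_k)-f^*$, which is positive for $k\le N+1$. In the first case $E_k\le R\|g_k\|$, so
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{E_k-E_{k+1}}{E_k^2}\ge\frac{E_k-E_{k+1}}{R^2\|g_k\|^2}.$$
In the second case
$$\log\frac{E_k}{E_{k+1}}\ge\frac{E_k-E_{k+1}}{E_k}\ge2\mu\,\frac{E_k-E_{k+1}}{\|g_k\|^2}.$$
In both cases, sum over $k$ and use (3.13). QED

If $f$ is convex with $L$-Lipschitz gradient, then $\|y_k\|^2\le Ls_k^Ty_k$ [11, Theorem 2.1.5]. In that case (1.7) satisfies (3.12) with $\tau=1/2$ and $\Lambda_k=2L+0.1$, and (1.9) satisfies it with $\tau=1/3$ and $\Lambda_k=3L/2$. For constant bounds, $S_N=N/\Lambda_1$.

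For example, take (1.9) with $d_1=-g_1$ and any Wolfe line search. The error $f(x_k)-f^*$ is then at most $\epsilon$ after $O(LR^2/\epsilon)$ iterations. If $f$ is uniformly convex with constant $\mu$, then $O((L/\mu)\log(E_1/\epsilon))$ iterations suffice. The implied constants depend only on $b_1$ and $b_2$.

## 4. Examples and Discussion

We now show that the growth conditions of Section 3 cannot be weakened. The line searches in both examples satisfy
$$|d_k^Tg_{k+1}|\le\beta\,|d_k^Tg_k| , \tag{4.1}$$
where $\beta$ is any prescribed number with $0<\beta\le\min[b_2,1/3]$. So the failures persist under any fixed positive tolerance in the strong Wolfe condition.

**Theorem 4.1** *Let $b_1\le1/2$ and $\mu>0$, and let $\Lambda_k\ge2\mu/\beta^2$ be arbitrary. Apply Algorithm 3.1 to*
$$f(x)=\tfrac12x^TAx,\qquad A=\mu\,{\rm diag}(1,2),$$
*with $x_1=(2,1)^T$, $d_1=-g_1$ and $\sigma_k=\Lambda_k\|g_{k+1}\|^2$. There are step-lengths satisfying (1.3) and (4.1) such that, for all $N$,*
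$$f(x_{N+1})\ge\frac19f(x_1)\exp\left(-\frac{4\mu}{\beta^2}\sum_{k=1}^N\frac1{\Lambda_k}\right). \tag{4.2}$$

**Proof** Write $\|x\|_A^2=x^TAx$. Let $T_k$ be the cotangent of the angle between $x_k$ and $-d_k$ in the inner product defined by $A$. Direct calculation gives $T_1^2=8$. Put $\varepsilon_k=(2\mu/\Lambda_k)^{1/2}$, so that $\varepsilon_k\le\beta$. We choose the steps so that
$$T_{k+1}=\max[\varepsilon_k,\varepsilon_{k+1}]/\beta . \tag{4.3}$$

Assume that $x_k\neq0$ and $\varepsilon_k/\beta\le T_k<\infty$, as is the case for $k=1$. Write $x_k=v+z$, where $z$ is a negative multiple of $d_k$ and $v^TAz=0$. Then $v\ne0$ and $\|z\|_A=T_k\|v\|_A$. For $0\le r\le\beta$, consider the step to
$$x_{k+1}=v+rz .$$
It gives $d_k^Tg_{k+1}=r\,d_k^Tg_k$ and $f(x_k)-f(x_{k+1})=\frac12(1+r)w_k$. Hence (1.3) and (4.1) hold. Also $t_ks_k=rz$.

The vector $u_k$ of (2.13) is the $A$-orthogonal projection of $g_{k+1}$ onto the line spanned by $v$. Since $g_{k+1}=A(v+rz)$, we have $(g_{k+1}^Tu_k)u_k=\|u_k\|_A^2\,v$. Therefore
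$$d_{k+1}=-(\varphi v+rz),\qquad \varphi=\frac{\|u_k\|_A^2}{\Lambda_k\|g_{k+1}\|^2}\le\frac{\|g_{k+1}\|_A^2}{\Lambda_k\|g_{k+1}\|^2}\le\varepsilon_k^2 .$$
The number $\varphi$ depends continuously on $r$. It is positive at $r=0$, because there $g_{k+1}\ne0$ and $g_{k+1}^Ts_k=0$.

Let $r>0$ and $m=rT_k$. In the $A$-orthonormal basis along $v$ and $z$, the vectors $x_{k+1}$ and $-d_{k+1}$ are positive multiples of $(1,m)$ and $(\varphi,m)$. Thus
$$T_{k+1}=\frac{m^2+\varphi}{m(1-\varphi)} .$$
This tends to infinity as $r\to0$. At $r=\varepsilon_k/T_k\le\beta$ it is at most $2\varepsilon_k/(1-\varepsilon_k^2)\le3\varepsilon_k\le\varepsilon_k/\beta$. By continuity, some $r\in(0,\beta]$ gives (4.3), and the induction continues.

Finally, $f(x_{k+1})\ge f(v)=f(x_k)/(1+T_k^2)$. We have $1+T_1^2=9$, and (4.3) gives $\sum_{k=2}^NT_k^2\le2\beta^{-2}\sum_{k=1}^N\varepsilon_k^2$. These relations imply (4.2). QED

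If a positive sequence satisfies $\sum1/\Lambda_k<\infty$, then Theorem 4.1 applies for small $\mu$. The run satisfies (3.1), and by (4.2) its gradients stay away from zero. Hence, for $b_1\le1/2$, condition (3.2) is necessary as well as sufficient in Theorem 3.2 and Corollary 3.3.

The example also shows that Corollary 3.5 has the right order for nondecreasing bounds $\Lambda_k\ge L$, again when $b_1\le1/2$. For such bounds, (3.11) gives
$$\sum_{k=1}^N1/\Lambda_k\le S_N\le e\sum_{k=1}^N1/\Lambda_k .$$
Take $\beta^2\le1-\tau$ and $\mu\le\beta^2L/4$, and apply Theorem 4.1 to the sequence $\Lambda_k/2$. Since $\rho_k-\sigma_k\le2\mu\|g_{k+1}\|^2\le\beta^2\sigma_k$, condition (3.12) holds. Inequality (4.2) gives
$$f(x_{N+1})\ge\tfrac19f(x_1)\exp(-8\mu S_N/\beta^2),$$
so the exponent in (3.17) is correct up to a constant factor. If $S_N\ge1/L$, we may take $\mu=\beta^2/(4S_N)$. As $f(x_1)=3\mu$ and $R^2=6$, we obtain $f(x_{N+1})\ge\beta^2R^2/(72e^2S_N)$, which matches (3.16).

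The second example treats arbitrary sequences in Theorem 3.4.

**Theorem 4.2** *Let $0<\tau<1$, $\beta^2\le1-\tau$ and $\Lambda_k\ge L>0$. Let $N$ be a positive integer, or let $N=\infty$ if $S_\infty<\infty$. There exist a bounded function $f\in C^\infty(\Re^3)$ with $L$-Lipschitz gradient and a run of Algorithm 3.1 with $\tan\theta_1=1/\beta$, such that (3.12), (4.1) and $\|g_k\|=\|g_{k+1}\|=1$ hold at every iteration $k\le N$, and*
$$f(x_1)-\inf f\le C\beta^{-2}(S_N+1/L). \tag{4.4}$$
*Here $C$ is an absolute constant.*

**Proof** We construct an example for $\Lambda_k\ge1$ in which the Lipschitz constant is an absolute constant $L_0\ge1$ and $f(x_1)-\inf f=O(\beta^{-2}(S_N+1))$. The general case follows by scaling. Indeed, put $\lambda=L/L_0$ and apply the construction to $\Lambda_k/\lambda$. Then replace $f(x)$, $x_k$, $\rho_k$ by $f(\lambda x)/\lambda$, $x_k/\lambda$, $\lambda\rho_k$. This leaves the $g_k$, the $p_k$ and the numbers (2.5) unchanged.

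We first prescribe the scalars. For $k\le N$ let
$$m_k=\sup_{k\le j\le N}(\Lambda_1\cdots\Lambda_j)^{-1/j},\qquad a_k=64\beta^{-2}(m_k+2^{-k}),\qquad \xi_k=\sqrt{\Lambda_ka_k},$$
$$\eta_k=\beta\min[1,\xi_k],\qquad t_k=-\beta\min[1,1/\xi_k],\qquad w_k=(1-t_k)a_k .$$
Define $D_k$, $\pi_k$ and $\gamma_k$ as in Section 2. Then $(1-t_k\eta_k)^2\le D_k\le1+3\beta^2\le2$ and $\eta_k-t_k\xi_k^2\ge\beta\xi_k$. Hence
$$0<\pi_k\le1,\qquad \gamma_k\ge\beta\xi_k/2\ge4\sqrt{\Lambda_km_k}.$$
For $j\le k$ we have $m_j\ge(\Lambda_1\cdots\Lambda_k)^{-1/k}$, so $\prod_{j\le k}\Lambda_jm_j\ge1$. It follows that
$$\gamma_1\cdots\gamma_k\ge4^k . \tag{4.5}$$

Next we construct unit vectors $g_k$ and vectors $p_k=-g_k+v_k$ with
$$v_k\perp g_k,\qquad \|v_k\|\ge\gamma_1\cdots\gamma_{k-1}/\beta\ge4^{k-1}/\beta . \tag{4.6}$$
Start with $x_1=0$ and any such pair having $\|v_1\|=1/\beta$, and put $d_1=p_1$. Given $g_k$ and $p_k$, let $n_k$ be a unit vector orthogonal to $g_k$ and $v_k$. Put $r_k=-t_k/(1-t_k)\in(0,\beta]$, and set
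$$x_{k+1}=x_k+w_kp_k,\qquad g_{k+1}=(1-\eta_k)g_k+X_k\frac{v_k}{\|v_k\|}+Y_kn_k,\qquad X_k=\frac{1-\eta_k-r_k}{\|v_k\|}.$$
Since $\xi_k^2\ge a_k\ge2^{1-k}$, we have
$$X_k^2\le\beta^216^{1-k}\le\beta\,2^{(1-k)/2}\le\eta_k\le1-(1-\eta_k)^2 .$$
So a real $Y_k$ can be chosen to make $\|g_{k+1}\|=1$.

By construction $g_{k+1}^Tp_k=-r_k$, which gives (4.1). Moreover
$$s_k^Ty_k=a_k,\qquad g_{k+1}^Ts_k=t_ka_k,\qquad g_{k+1}^Ty_k=\eta_k .$$
With $\rho_k=\Lambda_k$, the numbers (2.5) are therefore the prescribed ones, and $\sigma_k/\rho_k=1-\eta_k^2/\xi_k^2\ge1-\beta^2\ge\tau$. Thus (3.12) holds. Also
$$\|P_kp_k\|^2=1+\|v_k\|^2-r_k^2\ge\|v_k\|^2>0 ,$$
so $g_{k+1}$ and $s_k$ are not collinear. The algorithm then produces the direction (2.11), for which $v_{k+1}=\gamma_kP_kp_k$. Together with (4.5), this proves (4.6) for $k+1$.

The points $x_k$ move almost along a straight line, as we see by an estimate of the kind used by Gilbert and Nocedal [4]. By (2.11), $\|p_{k+1}-\gamma_kp_k\|\le1$. Since $\gamma_k>0$,
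$$\left\|\frac{p_{k+1}}{\|p_{k+1}\|}-\frac{p_k}{\|p_k\|}\right\|\le\frac2{\|p_{k+1}\|}\le2\beta4^{-k}.$$
These bounds sum to less than $1/2$. Put $q=p_1/\|p_1\|$ and $\ell_k=q^Tx_k$. Using (4.6) and $w_k\ge64\cdot2^{-k}$, we obtain
$$\ell_{k+1}-\ell_k\ge\tfrac12w_k\|p_k\|\ge\max[2,w_k]. \tag{4.7}$$

It remains to interpolate. Fix a smooth $\psi:\Re\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth $\chi:\Re^3\to[0,1]$ that equals $1$ near the origin and is supported in the open unit ball. Define
$$f(x)=-\sum_{k\le N}w_k\,\psi\!\left(\frac{q^Tx-\ell_k}{\ell_{k+1}-\ell_k}\right)+\sum_{k\le N+1}\chi(x-x_k)\,g_k^T(x-x_k).$$
By (4.7) both sums are locally finite, and at any point at most one term of each has a nonzero Hessian. Also $w_k/(\ell_{k+1}-\ell_k)^2\le1$. Hence $\|\nabla^2f\|$ is bounded by an absolute constant $L_0$.

We have $\nabla f(x_k)=g_k$ and $f(x_{k+1})=f(x_k)-w_k$, so (1.3) holds. Finally, $f$ is bounded, and
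$$f(x_1)-\inf f\le1+\sum_{k\le N}w_k\le1+128\beta^{-2}(S_N+1).$$
QED

The case $N=\infty$ shows that $S_\infty=\infty$ is necessary as well as sufficient for the convergence statement of Theorem 3.4. For finite $N$ with $S_N\ge1/L$, the example attains (3.14) up to a factor that depends only on $b_1$, $b_2$, $\tau$ and $\beta$.

For irregular sequences, $S_\infty=\infty$ differs from the familiar series conditions. If $\Lambda_k=L$ for odd $k$ and $\Lambda_k=Lk^3$ for even $k$, then $\sum1/\Lambda_k=\infty$. But the geometric means grow like $k^{3/2}$, so $S_\infty<\infty$ and the algorithm can fail. If instead $\Lambda_k=2^kL$ when $k$ is a power of two and $\Lambda_k=L$ otherwise, the running maximum grows exponentially. Nevertheless $S_N\ge N/(4L)$, and the rates have the same order as for constant bounds.

We close with the limits of these results. For a nonconvex function, (3.12) can be met only if $(g_{k+1}^Ty_k)^2/s_k^Ty_k\le(1-\tau)\Lambda_k\|g_{k+1}\|^2$. Theorem 3.4 is then a statement about the values of $\rho_k$ that occur in the run, and it does not conflict with Powell's example [13]. For the choice (1.8) we have proved convergence on convex functions but no rate, since $\sigma_k/\rho_k$ may be small. All our bounds count iterations rather than function evaluations. Finally, for functions that are convex but not uniformly convex, we have found the exact growth condition only for nondecreasing bounds.

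## References

[1] Y.H. Dai and C.X. Kou, "A Barzilai–Borwein conjugate gradient method", *Science China Mathematics* 59 (2016) 1511–1524.

[2] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses", arXiv:2301.01530.

[3] L. Ding, Q. Jin, J. Yang and B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity", arXiv:2608.16009.

[4] J.C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization", *SIAM J. Optim.* 2 (1992) 21–42.

[5] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities* (Cambridge University Press, Cambridge, 2nd ed., 1952).

[6] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983).

[7] M. Lapucci, G. Liuzzi, S. Lucidi, D. Pucci and M. Sciandrone, "A globally convergent gradient method with momentum", arXiv:2403.17613.

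[8] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151.

[9] H. Liu and Z. Liu, "An efficient Barzilai–Borwein conjugate gradient method for unconstrained optimization", *J. Optim. Theory Appl.* 180 (2019) 879–906.

[10] Z. Liu, Y. Ni, H. Liu and W. Sun, "A new subspace minimization conjugate gradient method for unconstrained minimization", arXiv:2303.13345.

[11] Y. Nesterov, *Lectures on Convex Optimization* (Springer, Cham, 2nd ed., 2018).

[12] M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R.W. Cottle and C.E. Lemke, eds., *Nonlinear Programming, SIAM-AMS Proceedings vol. IX* (1976) pp. 53–72.

[13] M.J.D. Powell, "Nonconvex minimization calculations and the conjugate gradient method", in: *Numerical Analysis, Lecture Notes in Mathematics 1066* (Springer, Berlin, 1984) pp. 122–141.

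[14] M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization", *Mathematical Programming* 29 (1984) 297–303.

[15] Ph.L. Toint, "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space", *IMA J. Numer. Anal.* 8 (1988) 231–252.

[16] Y. Yuan and J. Stoer, "A subspace study on conjugate gradient algorithms", *Z. Angew. Math. Mech.* 75 (1995) 69–77.

[17] T. Zhao, H. Liu and Z. Liu, "New subspace minimization conjugate gradient methods based on regularization model for unconstrained optimization", arXiv:2004.01455.
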